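# On Mixed Coordination/Anti-Coordination Games over Dense Random Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary-action games in which coordinating and anti-coordinating players interact over a random directed network with unit weights and constant link probability. The players' types and their bounded biases are arbitrary, but fixed before the network is drawn. We prove that, with high probability, pure strategy Nash equilibria exist whenever the limiting fraction $\alpha$ of coordinating players differs from $1/2$. If in addition $\alpha>0$, an equilibrium can be reached from every action profile by a best response path of linear length, along which indifferent players may switch. No cohesiveness or indecomposability is assumed.

Away from explicit boundary values of the parameters, we also count the equilibria to leading exponential order and, for $\alpha>0$, give a necessary and sufficient condition for the existence of a globally stable set of equilibria. In particular, when the biases exclude ties and $\alpha\notin\{0,1/2\}$, the asynchronous best response dynamics converges from every initial condition on almost every network.

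## I. Introduction

Network games in which all players coordinate are super-modular. Games in which all players anti-coordinate over an undirected network have a potential. In both cases, pure strategy Nash equilibria exist and best responses lead to them [1]–[3]. When the two types coexist, or when anti-coordination is directed, equilibria may disappear, and deciding their existence in the mixed case is NP-hard [4].

Vanelli, Arditti, Como, and Fagnani [1] start from the expectation that a well connected coordinating majority should nevertheless bring the whole population to equilibrium. They prove existence when a core of players is cohesive in the sense of Morris [5], and global stability when it is also indecomposable, under further assumptions on the remaining players. They leave open the derivation of necessary conditions.

These conditions miss the typical large network. If links are drawn independently with constant probability, a coordinating minority is not cohesive. Moreover, as soon as both types form a positive fraction of the population, the coordinating set is decomposable. Indeed, each of its members has order $n$ links leaving the set, while her numbers of links to the two halves of a fixed bisection of it differ by $o(n)$.

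In this paper, we determine what happens on such a typical directed network. Theorem 2 confirms the above expectation for every coordinating fraction $\alpha>1/2$. Theorems 1 and 3 show that a majority is not even needed. Equilibria exist for every $\alpha<1/2$, and any positive fraction of coordinating players makes them reachable from all $2^n$ action profiles. Stability undergoes a further phase transition. Table I summarizes the results.

**Table I.** Properties that hold with high probability under Assumption 1. The constants $\beta,\lambda,\kappa$ are defined in Section II, and counts are up to factors $e^{o(\sqrt n)}$.

| Regime | Equilibria | Strict equilibria | Globally reachable | Globally stable subset |
|---|---|---|---|---|
| $\alpha>\frac12,\ \beta<-\lambda$ | 2 | 2 | yes | yes |
| $\alpha>\frac12,\ \beta>-\lambda$ | $e^{\kappa(\beta+\lambda)\sqrt n}$ | 2 | yes | yes |
| $0<\alpha<\frac12,\ \beta<\lambda$ | $e^{\kappa(\beta+\lambda)\sqrt n}$ | 0 | yes | no |
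| $0<\alpha<\frac12,\ \beta>\lambda$ | $e^{\kappa(\beta+\lambda)\sqrt n}$ | $e^{\kappa(\beta-\lambda)\sqrt n}$ | yes | yes |

Mixed games on the complete graph are analyzed in [6]. On sparse undirected random graphs with stubborn players, Cao, Sánchez, and Zhang [7] prove that equilibria fail to exist.

The closest existence result is due to Anastos, Cooley, Kang, and Kwan [8, Theorem 1.7]. In our terminology, they show that the unbiased anti-coordination game on a random digraph has a balanced profile at which all but $o(n)$ players best respond. For constant link probability, our Corollary 1 removes the exceptional players. For the undirected graph $G(n,1/2)$ and a single type of player, exact balanced equilibria were obtained by Minzer, Sah, and Sawhney [9], subject to a numerical hypothesis checked by computer. Their proof exploits utility margins of order $\sqrt n$, which balanced equilibria do not have in our setting.

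Expected numbers of fixed points of asymmetric networks have long been computed in physics [10]. Reachability theorems are known for games with independent random payoffs [11], [12]. There, each profile carries its own randomness, whereas here $n^2$ random bits must serve all $2^n$ profiles.

Our existence proof reveals the players' constraints one at a time, as in work on the Ising perceptron [13], [14], and closes the resulting variance estimate by a Gronwall argument. The reachability proof uses the anti-coordinating players to trigger cascades of the coordinating ones. It then steers the resulting oscillations into a prescribed equilibrium.

Section II introduces the model, and Section III collects preliminary estimates. Section IV contains the main results, and Section V some concluding remarks. Two technical proofs are given in the appendices.

**Notational conventions.** An event holds *whp* if its probability tends to $1$ as $n\to\infty$, and $n$ is always taken large. The letters $c,C$ denote positive constants, independent of $n$, that may change from line to line. A prime denotes transposition, $\mathbf 1$ is the all-one vector, and inequalities between vectors are entrywise. We write $\varphi_\sigma$ for the centered Gaussian density of variance $\sigma^2$.

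## II. Model

### A. Mixed games on random directed networks

The player set $\mathcal V=\{1,\dots,n\}$ is partitioned into a set $\mathcal R$ of *coordinators* and a set $\mathcal S$ of *anti-coordinators*. Let $\varepsilon_i=1$ on $\mathcal R$ and $\varepsilon_i=-1$ on $\mathcal S$. The adjacency matrix $A$ has zero diagonal and independent Bernoulli$(p)$ entries elsewhere.

We consider the signed network game of [1] with weights $W_{ij}=\varepsilon_iA_{ij}$ and external field $h$. The utility of player $i$ at the profile $x\in\{\pm1\}^n$ is
$$u_i(x)=h_ix_i+x_i\sum_jW_{ij}x_j=\varepsilon_ix_iF_i(x),\qquad F_i(x)=b_i+(Ax)_i,\tag{1}$$
where $b_i=\varepsilon_ih_i$. The function $F_i$ is nondecreasing, does not depend on $x_i$, and changes by at most $2$ when one player switches. We write $M(x)=\sum_ix_i$.

**Assumption 1.** The numbers $p\in(0,1)$ and $H\ge0$ are fixed. The vectors $\varepsilon$ and $h$ are deterministic, with $|h_i|\le H$ for all $i$. Moreover, $|\mathcal R|/n\to\alpha$, and the fraction of players with $h_i\in\mathbb Z$ tends to $\lambda$.

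Only players with integer bias can ever be indifferent. We put $\lambda_i=1$ for them and $\lambda_i=0$ for the others, and define
$$\beta=2p(1-2\alpha),\qquad\kappa=(2\pi p(1-p))^{-1/2}.$$

### B. Best responses and Nash equilibria

A switch reverses the sign of the switching player's utility. Call $i$ *movable* at $x$ if $u_i(x)\le0$, and *firm* otherwise. The set $\mathcal N$ of pure strategy Nash equilibria consists of the profiles with $u_i(x)\ge0$ for all $i$. The set $\mathcal N^*$ of strict equilibria consists of those at which all players are firm.

As in [1], a *BR-path* is a sequence of profiles in which one movable player switches at each step. A set of profiles is:

- *globally BR-reachable* if some BR-path enters it from every profile;
- *BR-invariant* if no BR-path leaves it;
- *globally BR-stable* if it has both properties.

We write $x\leadsto y$ if there is a BR-path of length $O(n)$ from $x$ to $y$. We will only concatenate boundedly many such paths.

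To *raise* a player is to switch her from $-1$ to $+1$, and to *lower* her is the opposite. By monotonicity of $F$, movable coordinators who play the same action can all be switched, one after another. Since $(x,h)\mapsto(-x,-h)$ preserves utilities, every statement below has a mirror image with the two actions exchanged.

## III. Preliminary Results

Unless stated otherwise, in this section $p$ may depend on $n$, provided that
$$np/\log^2n\to\infty,\qquad\limsup p<1.\tag{2}$$

### A. Profiles with a clear majority

Let $\alpha\ne1/2$ and $\eta=|1-2\alpha|/8$. With $\tilde A=A-p\mathbf 1\mathbf 1'$, we have $F(x)=pM(x)\mathbf 1+b+\tilde Ax$.

An $n\times n$ matrix with independent centered entries of modulus at most $1$ and variance at most $p$ has whp spectral norm $O(\sqrt{np}+\sqrt{\log n})$ [15]. Hence, whp,
$$\|\tilde A\|\le C\sqrt{np}.\tag{3}$$

Call $i$ *aligned* at $x$ if $|b_i+(\tilde Ax)_i|\le p|M(x)|/2$. In this case $F_i(x)$ has the sign of $M(x)$ and modulus at least $p|M(x)|/2$. If $|M(x)|\ge\sqrt{n/p}$, every non-aligned player has $|(\tilde Ax)_i|>p|M(x)|/4$, so (3) gives
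$$\#\{i\text{ not aligned at }x\}\le\frac{C_1n^2}{pM(x)^2}.\tag{4}$$
Fix $C_0\ge1$ with $C_1/C_0^2\le\eta$, and call $x$ *central* if $|M(x)|\le C_0\sqrt{n/p}$.

**Lemma 1.** *The following hold whp.*

*(i) If $\alpha<1/2$, then at every non-central profile $x$ at least $2\eta n$ aligned anti-coordinators play $\operatorname{sgn}M(x)$. Each of them has $u_i(x)\le-p|M(x)|/2$.*

*(ii) If $\alpha>1/2$, then $\pm\varepsilon\in\mathcal N^*$, and every non-central profile is led to $\varepsilon$ or $-\varepsilon$ by at most $n$ strictly improving switches.*

*Proof.* (i) At least $n/2-|\mathcal R|\ge3\eta n$ anti-coordinators play $\operatorname{sgn}M(x)$, and at most $\eta n$ players are not aligned.

(ii) By Bernstein's inequality, whp $F_i(\varepsilon)\ge\eta np$ and $F_i(-\varepsilon)\le-\eta np$ for all $i$. This proves strictness.

Let $x$ be non-central, say with $M(x)>0$. Raise aligned coordinators for as long as possible. All but $\eta n$ coordinators then play $+1$, which forces $M\ge5\eta n$ whatever the others play. Next, switch aligned players with $x_i\ne\varepsilon_i$ for as long as possible. By (4), the remaining set $B=\{i:x_i\ne\varepsilon_i\}$ has size at most $C/p$.

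A given set of size $k\le C/p$ spans $k\log n$ links with probability at most $(eC/\log n)^{k\log n}$. By a union bound, whp every nonempty set of size at most $C/p$ has a member with at most $\log n$ out-neighbors in it. Such a member of $B$ has $F_i\ge\eta np-2\log n>0$ and gains by switching. Repeating this empties $B$. No player has moved twice. ∎

### B. Counting central profiles

We use the following form of the local limit theorem.

**Lemma 2.** *Let $\Gamma$ be a sum of independent Bernoulli$(p)$ variables taken with fixed signs, with mean $\mu$ and variance $\sigma^2\ge1$. If $\mu=O(\sigma)$, then, uniformly in $\ell\in\mathbb Z$,*
$$\mathbb P(\Gamma=\ell)=\varphi_\sigma(\ell-\mu)+O(\sigma^{-3}).$$

*Proof.* The characteristic function of $\Gamma-\mu$ has modulus at most $e^{-c\sigma^2\theta^2}$ on $[-\pi,\pi]$. For $|\theta|\le1$, its logarithm is $-\sigma^2\theta^2/2+O(|\mu||\theta|^3+\sigma^2\theta^4)$. Fourier inversion gives an error $O(|\mu|\sigma^{-4}+\sigma^{-3})$. ∎

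For $D\subseteq\mathcal V$, let $x^D$ be obtained from $x$ by switching the players in $D$. Fix a set $D$ of size $o(n)$, the restriction $x_D$, and the value $m=\sum_{j\notin D}x_j=O(\sqrt{n/p})$. For $i\notin D$, single out one player outside $D$ who plays $-x_i$. This shows that
$$\big(F_i(x),F_i(x^D)\big)\overset{d}{=}\big(G-x_i\xi+Y,\ G-x_i\xi-Y\big),\qquad G=b_i+\Gamma.\tag{5}$$
Here $\xi$ is Bernoulli$(p)$, $Y=\sum_{j\in D}A_{ij}x_j$, and $\Gamma$ is a sum as in Lemma 2 whose $n-|D|-2$ signs add up to $m$. These three variables are independent.

Therefore a constraint on $(x_i,F_i(x),F_i(x^D))$ holds with a probability $f_i(x_i)$ that depends on $x$ only through $x_i$. We call $f_i(1)+f_i(-1)$ the *weight* of player $i$.

**Lemma 3.** *For fixed $D$, $x_D$, and $m$, the expected number of profiles satisfying the constraints of all players outside $D$ is at most the product of their weights.*

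*Proof.* The rows of $A$ are independent, so the expectation is $\sum_x\prod_{i\notin D}f_i(x_i)$. Extend the sum to all sign vectors on $\mathcal V\setminus D$. ∎

Now let $p$ be fixed. Lemma 2 gives $\mathbb P(\Gamma=\ell)=(1+o(1))\gamma$ for bounded $\ell$, where $\gamma=\varphi_\sigma(pm)$ satisfies
$$c\le\gamma\sqrt n\le\kappa+o(1),\qquad\text{and}\quad\gamma\sqrt n\to\kappa\ \text{ if }m=O(1).\tag{6}$$
Counting lattice points, for a bounded integer-valued random variable $k$ independent of $G$ we get
$$\begin{aligned}\mathbb P(G\ge k)+\mathbb P(G\le-k)&=1+\gamma\,(\lambda_i-2\mathbb Ek+o(1)),\\ \mathbb P(G>k)+\mathbb P(G<-k)&=1+\gamma\,(-\lambda_i-2\mathbb Ek+o(1)).\end{aligned}\tag{7}$$
For $D=\emptyset$ we have $u_i(x)\overset d=\varepsilon_ix_iG-\varepsilon_i\xi$. Taking $k=\varepsilon_i\xi$, the constraints $u_i(x)\ge0$ and $u_i(x)>0$ have respective weights
$$1+\gamma\,(\pm\lambda_i-2p\varepsilon_i+o(1)).\tag{8}$$
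Their products over all players equal $\exp\big(\gamma n(\beta\pm\lambda+o(1))\big)$.

## IV. Main Results

### A. Existence of Nash equilibria

Let Assumption 1 hold. To treat equilibria and strict equilibria together, either read $u\succ0$ as $u\ge0$ and set $\omega=\beta+\lambda$, or read it as $u>0$ and set $\omega=\beta-\lambda$.

Let $m_0\in\{0,1\}$ have the parity of $n$. For $M(x)=m_0$, put $\pi_i(x_i)=\mathbb P(u_i(x)\succ0)$. By the Berry–Esseen theorem, $\pi_i(\pm1)=1/2+O(n^{-1/2})$. Define
$$\Omega=\Big\{x:\ M(x)=m_0,\ \ \Big|\sum_ix_i\log\frac{\pi_i(1)}{\pi_i(-1)}\Big|\le\log n\Big\}.$$
By Hoeffding's inequality, the second condition excludes at most $2^ne^{-c\log^2n}$ profiles, so $|\Omega|\ge2^n/n$. The geometric and arithmetic means of $\pi_i(\pm1)$ differ by $O(1/n)$. Thus (6) and (8) give, uniformly in $x\in\Omega$,
$$\prod_i\pi_i(x_i)=2^{-n}e^{(\kappa\omega+o(1))\sqrt n}.\tag{9}$$

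Let $w_i(x)=\mathbb 1\{u_i(x)\succ0\}/\pi_i(x_i)$ and $w_I=\prod_{i\in I}w_i$. For $x,y\in\Omega$ and $I\subsetneq\mathcal V$, put $r=n-|I|$ and
$$Q=x'y,\quad q=\frac Qn,\quad\bar Q=\sum_{i\notin I}x_iy_i,\quad T=\min\Big\{\frac{Q^2}n+\frac{\bar Q^2}r,\ n^{0.4}\Big\}.$$
Finally, let $\rho(q)=\frac2\pi\arcsin q$, and note that $|\rho(q)|\le|q|$.

**Lemma 4.** *(i) For fixed $\delta_0>0$, uniformly over $|q|\le1-2\delta_0$,*
$$\mathbb E\,w_i(x)w_i(y)=1+x_iy_i\rho(q)+O(n^{-0.9}+|q|/\sqrt n).$$

*(ii) If $\omega>0$, there is $c_*>0$ such that, for every $I\subsetneq\mathcal V$,*
$$|\Omega|^{-2}\sum_{x,y\in\Omega}e^{c_*T}\,\mathbb E\,w_I(x)w_I(y)\le e^{Cn^{0.1}}.$$

*Proof.* See Appendix A. ∎

**Proposition 1.** *Let $\alpha\in[0,1]$ and $\omega>0$. Whp, at least $e^{(\kappa\omega+o(1))\sqrt n}$ profiles with $M(x)=m_0$ satisfy $u_i(x)\succ0$ for all $i$.*

*Proof.* Let $i_1,\dots,i_n$ be a uniformly random ordering of the players, independent of $A$. Let $I_t=\{i_1,\dots,i_t\}$, and let $\mathcal F_t$ be generated by $i_1,\dots,i_t$ and the corresponding rows of $A$. Set
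$$X_t=|\Omega|^{-1}\sum_{x\in\Omega}w_{I_t}(x).$$
By (9), it suffices to show that whp $\log X_n\ge-n^{0.3}$.

When $X_t>0$, let $\langle\cdot\rangle_t$ denote the average over independent $x,y\in\Omega$ with law proportional to $w_{I_t}$, where $T$ refers to $I=I_t$. Then
$$X_{t+1}=X_t(1+\zeta_t),\qquad\zeta_t=\langle w_{i_{t+1}}(x)\rangle_t-1,\qquad\mathbb E[\zeta_t\mid\mathcal F_t]=0.$$
Let $\tau$ be the first time $t\le n$ at which one of the following occurs, and let $\tau=n$ if none does:

- (a) $t<n$ and $X_t^2\langle e^{c_*T}\rangle_t>e^{n^{0.2}}$;
- (b) $t\ge1$ and $\zeta_{t-1}<-1/2$;
- (c) $\log X_t<-n^{0.3}$.

We show that whp none of them occurs at time $\tau$.

*Event (a).* This has probability $o(1)$ by Lemma 4(ii), Markov's inequality, and a union bound over $t$. Moreover, for $t<\tau$, the inequalities of Jensen and Markov yield
$$\langle T\rangle_t\le C\big(n^{0.2}+\log^+(1/X_t)\big),\qquad\langle\mathbb 1\{T=n^{0.4}\}\rangle_t\le e^{-cn^{0.4}}.\tag{10}$$
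Observe that $T<n^{0.4}$ implies $|q|\le n^{-0.3}$.

*Event (b).* Let $t<\tau$, and condition on $\mathcal F_t$ and $i=i_{t+1}$. Put $\psi(z)=(z^+-(z-\nu)^+)/\nu$. For a small constant $\nu>0$, the central limit theorem gives $\mathbb E\psi(u_i(x)/\sqrt n)\ge0.45$. Also, $w_i(x)\ge1.9\,\psi(u_i(x)/\sqrt n)$.

As a function of row $i$, the average $\langle\psi(u_i(x)/\sqrt n)\rangle_t$ is a difference of two convex functions. Bounding the spectral norm by the Frobenius norm, their Lipschitz constants are at most
$$\frac{\|\langle xx'\rangle_t\|^{1/2}}{\nu\sqrt n}\le\frac{\langle q^2\rangle_t^{1/4}}{\nu}=O(n^{-0.15}).$$
Talagrand's inequality [16] states that a convex $L$-Lipschitz function of independent $[0,1]$-valued variables deviates from its mean by $z$ with probability at most $Ce^{-cz^2/L^2}$. Hence our average is at least $0.3$, and so $\zeta_t\ge-1/2$, except with conditional probability $Ce^{-cn^{0.3}}$. A union bound over $t$ excludes (b).

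*Event (c).* For $t<\tau$, average Lemma 4(i) over the $r=n-t$ possible values of $i_{t+1}$. The main term becomes $\rho(q)\bar Q/r$, which is at most $T/\sqrt{nr}$ when $T<n^{0.4}$. The other pairs are negligible by (10). Thus
$$\mathbb E[\zeta_t^2\mid\mathcal F_t]\le C\,\frac{n^{0.1}+\langle T\rangle_t}{\sqrt{n(n-t)}}.\tag{11}$$
Define
$$J_t=\sum_{k<t\wedge\tau}\zeta_k,\qquad\Lambda_t=\sum_{k<t\wedge\tau}\zeta_k^2,\qquad v_t=\mathbb E\Lambda_t=\mathbb EJ_t^2.$$
Since $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, we have $\log(1/X_t)\le|J_t|+\Lambda_t$ for $t<\tau$. The same holds for $t=\tau$ unless (b) occurs. By (10), (11), and $\mathbb E|J_t|\le1+v_t$,
$$v_{t+1}-v_t\le C\,\frac{n^{0.2}+v_t}{\sqrt{n(n-t)}}.$$
As $\sum_{t<n}(n(n-t))^{-1/2}\le2$, iteration gives $v_n=O(n^{0.2})$. By Markov's inequality, whp $|J_n|+\Lambda_n\le n^{0.3}$, which excludes (c). ∎

**Theorem 1.** *Let Assumption 1 hold. If $\alpha\ne1/2$ or $\lambda>0$, then whp $\mathcal N\ne\emptyset$. Moreover, if $\alpha\ne1/2$, the following hold whp.*

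*(i) If $\beta+\lambda>0$, then $\log|\mathcal N|=(\kappa(\beta+\lambda)+o(1))\sqrt n$. If $\beta+\lambda<0$, then $\mathcal N=\{\pm\varepsilon\}$.*

*(ii) If $\beta>\lambda$, then $\log|\mathcal N^*|=(\kappa(\beta-\lambda)+o(1))\sqrt n$. If $\beta<\lambda$, then $\mathcal N^*=\{\pm\varepsilon\}$ for $\alpha>1/2$, and $\mathcal N^*=\emptyset$ for $\alpha<1/2$.*

*Proof.* Let $\alpha\ne1/2$. By Lemma 1, the non-central equilibria are $\pm\varepsilon$ if $\alpha>1/2$, and there are none if $\alpha<1/2$.

By Lemma 3 and (8), the expected number of central profiles with $u_i\succ0$ for all $i$ is at most $\sum_me^{\gamma n(\omega+o(1))}$. By (6), this is $o(1)$ if $\omega<0$, and at most $e^{(\kappa\omega+o(1))\sqrt n}$ if $\omega>0$. Markov's inequality and Proposition 1 give (i) and (ii).

Existence follows from Lemma 1 if $\alpha>1/2$. In the other cases $\beta+\lambda>0$, and Proposition 1 applies. ∎

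In particular, with unbiased players an equilibrium exists whp for every assignment of types. Taking $h=0$ and a single type in Proposition 1 and Theorem 1 gives the following.

**Corollary 1.** *Fix $p\in(0,1)$. The random digraph has the following properties whp.*

*(i) It has a bisection in which every node has at most half of its out-neighbors on its own side.*

*(ii) If $p<1/2$, it has a bisection in which every node has at least half of its out-neighbors on its own side. If $p>1/2$, no partition into two nonempty sets has this property.*

Thus $(0,0)$-indecomposability in the sense of [1] has a sharp threshold at $p=1/2$.

### B. Stability with a coordinating majority

The next proof uses an ascending path followed by a descending one, a standard device for super-modular games (see, e.g., [2]). Here the two paths need not end at an equilibrium, but they cannot both end at central profiles.

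**Theorem 2.** *Let Assumption 1 hold with $\alpha>1/2$, except that $p$ may vary subject to (2). Then whp $\{\pm\varepsilon\}$ is globally BR-stable, and it is reached from every profile by a BR-path of length at most $3n$.*

*Proof.* From any profile, raise movable players for as long as possible, reaching $x$. Then lower movable players for as long as possible, reaching $y=x^D$ with $x_D=\mathbf 1$. A player outside $D$ is firm at $x$ if she plays $-1$, and firm at $y$ if she plays $+1$. By Lemma 1(ii), it suffices to show that whp no two central profiles are related in this way.

For such a pair, both $\ell=|D|$ and $|m|$ are at most $C_0\sqrt{n/p}=o(n)$. In (5), the variable $Z=\xi+Y$ is binomial with parameters $\ell+1$ and $p$. Let $g_i=\mathbb P(-Z\le G<Z)$. The weights of a coordinator and of an anti-coordinator are, respectively,
$$\mathbb P(G<-Z)+\mathbb P(G>Z)\le1-g_i,\qquad\mathbb P(G>-Z)+\mathbb P(G<Z)\le1+g_i.$$

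Let $g=\mathbb P(-Z\le\Gamma<Z)$ and $\sigma^2=\operatorname{Var}\Gamma$. Given $Z$, both $g_i$ and $g$ are sums of $2Z$ consecutive point masses of $\Gamma$, shifted by at most $H+1$. By Lemma 2, $|g_i-g|\le C\,\mathbb EZ/\sigma^2$.

Since $\mathbb EZ^2\le(1+\mathbb EZ)\mathbb EZ$, at least half of $\mathbb EZ$ comes from values $Z\le2+2\mathbb EZ=O(\sigma)$. Hence $g\ge c\,\mathbb EZ/\sigma$, and $g_i=(1+o(1))g$. The product of the weights is therefore at most
$$e^{-(2\alpha-1-o(1))gn}\le e^{-c(\ell+1)\sqrt{np}}.$$
There are at most $(2n+1)n^\ell$ choices of $m$ and $D$. By Lemma 3 and (2), the expected number of pairs tends to zero. ∎

**Remark 1.** Directedness is essential. The bisections of $G(n,1/2)$ found in [9] are strict equilibria of the coordination game for every bounded field. Consensus cannot be reached from them.

### C. Stability with a coordinating minority

Throughout this subsection, Assumption 1 holds and $0<\alpha<1/2$. We first show that every profile leads to a strict equilibrium or to a cascade of the coordinators. We then show that cascades lead to every equilibrium.

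For an integer $1\le t\le n^{0.46}$, call $x$ *$t$-calm* if it is central and at most $2tn^{0.49}$ anti-coordinators have $u_i(x)<-t$.

**Lemma 5.** *There is $\delta\in(0,\alpha/3]$ such that whp the following hold.*

*(i) If $x$ is central and $y$ differs from $x$ in one entry, then at least $n^{0.4}$ players are movable at $x$ or at $y$.*

*(ii) If $x$ is $t$-calm and $a=\pm1$, then at least $4\delta n$ coordinators have $x_i\ne a$ or $u_i(x)<0$.*

*(iii) Let $x$ be $t$-calm, and let $y$ differ from $x$ in $s$ entries, where $t^2\sqrt{\log n}\le s\le n^{0.95}$ and $|M(y)-M(x)|\le\sqrt n$. Then at least $\sqrt s\,n^{0.49}$ coordinators are movable at $x$ or at $y$.*

*Proof.* See Appendix B. ∎

We also need a discrepancy bound. Whp, for all integers $1\le\ell\le k$ and all $v,w\in\{0,\pm1\}^n$, one with at most $k$ and the other with at most $\ell$ nonzero entries,
$$|v'\tilde Aw|\le Ck\sqrt{\ell\log n}.\tag{12}$$
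Indeed, the diagonal contributes at most $\ell$. The rest is a sum of at most $k\ell$ independent centered terms, and Hoeffding's bound beats the $(2n+1)^{2k}$ choices of $v,w$ when $C$ is large.

The next lemma shows that anti-coordinators who want to move in opposite directions can sustain a long path.

**Lemma 6.** *Assume (12). Let $1\le t\le n^{0.45}$ and $s=\lfloor t^2\log n\rfloor$. For $a=\pm1$, let $B_a$ be a set of at least $tn^{0.49}/10$ anti-coordinators with $x_i=a$ and $u_i(x)\le-t$. Then some BR-path from $x$ switches exactly $s$ members of each set, once each, and nobody else.*

*Proof.* We may assume that both sets have size $K=\lceil tn^{0.49}/10\rceil$. Call $j\in B_-\cup B_+$ *bad* if $|\sum_{i\in B_a}\tilde A_{ij}|>Kt/(20s)$ for some $a$. By (12), at most $C(s/t)^2\log n\le Cs\log^2n$ players are bad.

We switch non-bad players alternately from $B_-$ and $B_+$, starting with $B_-$. Suppose that the current profile is $x+2v$ and it is the turn of $B_a$, so that $a\mathbf 1'v\ge0$. Put $d_i=-a(\tilde Av)_i$. An unswitched $i\in B_a$ has current utility at most $-t+2d_i$. She is therefore movable if she belongs to $E=\{i\in B_a:d_i\le t/2\}$.

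Since no bad player has moved, $\sum_{i\in B_a}d_i\le Kt/10$. Let $k=\lceil s\log^3n\rceil$, and note that $k\log n=o(K)$. If $|E|\le k$, then (12) would give
$$\sum_{i\in B_a}d_i\ge(K-k)\frac t2-Ck\sqrt{2s\log n}=\Big(\frac12-o(1)\Big)Kt,$$
a contradiction. So $|E|>k$, and $E$ contains a player who is neither bad nor already switched. ∎

Let $P$ be a set of at least $\delta n$ coordinators. Call $x$ *$P$-ready* if $|M(x)|\le n^{0.54}$, all members of $P$ play the same action, and at least $n^{0.55}$ of them are movable. Call $x$ *ready* if it is $P$-ready for some $P$. Readiness can be produced by choosing which anti-coordinators move.

**Lemma 7.** *Whp the following holds. Let $P$ be a set of at least $\delta n$ coordinators playing $-1$ at $x$, and let $B_-,B_+\subseteq\mathcal S$ have size at least $n^{0.9}$. There are subsets $\hat B_\pm\subseteq B_\pm$, with $|\hat B_\pm|\ge|B_\pm|/10$, with the following property. If $y$ arises from $x$ by raising $k\ge n^{0.9}$ members of $\hat B_-$ and lowering at most $k$ members of $\hat B_+$, and if $|M(y)|\le n^{0.54}$, then $y$ is $P$-ready.*

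*Proof.* Split $P$, in increasing order, into blocks of size $L=\lfloor n^{0.7}\rfloor$, discarding the remainder. For a block $I$, put $Y_j=\sum_{i\in I}\tilde A_{ij}$ and
$$\hat B_-=\{j\in B_-:Y_j\ge\sqrt{Lp(1-p)}\},\qquad\hat B_+=\{j\in B_+:Y_j\le0\}.$$
Call $I$ *good* if these sets have the required sizes. For fixed $j$, the two defining conditions have limiting probabilities greater than $0.15$. Hence blocks fail to be good independently, each with probability at most $e^{-cn^{0.9}}$. Half of them fail with probability at most $e^{-cn^{1.2}}$. So whp, for all of the at most $8^n$ triples $(P,B_-,B_+)$, more than half of the blocks are good.

By (3), $\sum_i|b_i+(\tilde Ax)_i|\le Cn^{3/2}$. Some good block $I$ therefore satisfies $\sum_{i\in I}|b_i+(\tilde Ax)_i|\le CL\sqrt n$. We take its sets $\hat B_\pm$. Writing $y=x+2v$, we obtain
$$\sum_{i\in I}(\tilde Av)_i=\sum_jv_jY_j\ge ck\sqrt L\ge cn^{1.25}.$$

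Let $I_0\subseteq I$ consist of the players movable at $y$. For $i\in I\setminus I_0$ we have $F_i(y)<0$, so $2(\tilde Av)_i\le|b_i+(\tilde Ax)_i|+n^{0.54}$. These players contribute at most $Cn^{1.24}$ to the sum. By Cauchy–Schwarz and (3),
$$ck\sqrt L\le\sum_{i\in I_0}(\tilde Av)_i\le C\sqrt{|I_0|\,nk}.$$
Thus $|I_0|\ge ckL/n\ge cn^{0.6}$. ∎

Let $C_2=C_1/(p\delta^2)$. Call a profile *$a$-saturated* if $aM\ge\delta n$ and all but at most $C_2$ coordinators play $a$.

**Lemma 8.** *Whp the following hold for every profile $x$ and every set $P$ of at least $\delta n$ coordinators playing $-1$.*

*(i) If $x$ is $P$-ready, some BR-path raises all but at most $C_2$ members of $P$, moves nobody else, and ends with $M=2|P|+o(n)$.*

*(ii) If $M(x)\le-3n^{0.9}$, some BR-path reaches a $P$-ready profile by raising at most $|M(x)|/2$ anti-coordinators and moving nobody else.*

*Proof.* (i) Raise the movable members of $P$, so that $M\ge n^{0.55}$. Then raise aligned members of $P$ for as long as possible. By (4), only $o(n)$ remain at the end. Hence $M=2|P|+o(n)\ge\delta n$, and (4) now shows that at most $C_2$ remain.

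(ii) By Lemma 1(i), we can raise aligned anti-coordinators until $-4n^{0.9}\le M\le-3n^{0.9}$. Apply Lemma 7 at this profile, with both $B_-$ and $B_+$ equal to the set of anti-coordinators playing $-1$. Then $|\hat B_-|\ge\eta n/5$. Raise aligned members of $\hat B_-$ until $M\ge-n^{0.54}$. This takes between $n^{0.9}$ and $2n^{0.9}$ steps. It is possible because only $O(n^{0.92})$ players are non-aligned at each step. ∎

Taking for $P$ all the coordinators who play the relevant action, we see that every ready profile leads to a saturated one.

**Proposition 2.** *Whp, from every profile a BR-path of length $O(n)$ leads to a strict Nash equilibrium or to a saturated profile.*

*Proof.* For $a=\pm1$, let $t_a(x)$ be the largest integer $t\ge0$ such that at least $tn^{0.49}$ anti-coordinators have $x_i=a$ and $u_i(x)\le-t$. One switch changes $t_a$ by at most $2$.

While $t_a>t_{-a}+2$ for some $a$, switch a movable anti-coordinator playing $a$. The difference $t_a-t_{-a}$ changes by at most $4$ per step, so all these switches have the same direction. After at most $n$ steps we reach a profile $x$ with $|t_+-t_-|\le2$. Suppose $x\notin\mathcal N^*$, and let $t=\min\{t_+,t_-\}$. It suffices to reach a ready profile.

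*Case 1: $t\ge\lfloor n^{0.45}\rfloor$.* At least $n^{0.94}/2$ players have $F_i(x)>0$, and as many have $F_i(x)<0$. By (4), $|M(x)|\le Cn^{0.53}$.

By symmetry, assume that the set $P$ of coordinators playing $-1$ has size at least $|\mathcal R|/2\ge\delta n$. Let $B_a$ be the set of anti-coordinators with $x_i=a$ and $u_i(x)\le-\lfloor n^{0.45}\rfloor$. Take $\hat B_\pm$ from Lemma 7, and apply Lemma 6 to these sets with parameter $\lfloor n^{0.45}\rfloor$. The resulting path raises at least $n^{0.9}$ players, lowers equally many, and so ends at a $P$-ready profile.

*Case 2: $t<\lfloor n^{0.45}\rfloor$.* The profile $x$ is central, since otherwise Lemma 1(i) gives $\max_at_a\ge c\sqrt n$. Hence $x$ is $(t+3)$-calm.

If some action is played by fewer than $2\delta n$ coordinators, then by Lemma 5(ii) at least $2\delta n$ coordinators playing the other action are movable, and $x$ is ready. So assume that each action is played by at least $2\delta n$ coordinators.

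We claim that $x\leadsto y$ for a profile $y$ whose Hamming distance $s$ from $x$ satisfies
$$(t+3)^2\sqrt{\log n}\le s\le n^{0.91},\qquad|M(y)-M(x)|=O(\log n).$$
For $t\ge1$, this follows from Lemma 6.

For $t=0$, some player is movable because $x\notin\mathcal N^*$. By Lemma 5(i), either before or after her switch there is a set $B$ of at least $n^{0.4}/2$ movable players. By (12), any set $B$ with $|B|\ge\log^2n$ spans $(p+o(1))|B|^2$ links. It thus contains a player $j$ such that $A_{ij}=0$ for at least $(1-p)|B|/2$ other members $i$. Switch $j$, and replace $B$ by those members, who remain movable. Repeating this $\lfloor c\log n\rfloor$ times proves the claim.

Suppose that $s<n^{0.3}$. By Lemma 5(iii), at $x$ or at $y$ there are $\lceil n^{0.4}\rceil$ movable coordinators with a common action. Switch them, and rename the result $y$. Its distance from $x$ lies between $n^{0.3}$ and $2n^{0.4}$, and $|M(y)-M(x)|\le\sqrt n$.

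In all cases, Lemma 5(iii) now applies with $s\ge n^{0.3}$. At $x$ or at $y$, it provides $n^{0.64}/4$ movable coordinators with a common action. As $s=o(n)$, at least $\delta n$ coordinators play that action there. That profile is ready. ∎

**Proposition 3.** *Whp, $x\leadsto x^*$ for every saturated profile $x$ and every $x^*\in\mathcal N$.*

*Proof. Step 1: regularity of equilibria.* Let $\mathcal R^\pm$ and $\mathcal S^\pm$ be the sets of coordinators and anti-coordinators playing $\pm1$ at $x^*$. By Lemma 1(i), $x^*$ is central, hence $1$-calm. So $|\mathcal S^-|\ge3\eta n$, and Lemma 5(ii) gives $|\mathcal R^+|\ge4\delta n$. Let $D_0$ consist of the first $\lfloor n^{0.9}\rfloor$ members of $\mathcal S^-$. Whp, for all $x^*\in\mathcal N$ and all $i$,
$$F_i(x^*)\le n^{0.9},\qquad\sum_{j\in\mathcal R^+}A_{ij}\ge p\delta n,\qquad\sum_{j\in D_0}A_{ij}\ge\frac p2n^{0.9}.\tag{13}$$
Indeed, for a fixed central profile with $|\mathcal R^+|\ge4\delta n$, the failure of (13) depends only on row $i$ and has probability at most $e^{-cn^{0.8}}$. The probability that all other players best respond, summed over central profiles, is at most $e^{C\sqrt n}$ by Lemma 3 and (8).

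*Step 2: approximate steering.* Let $e$ denote the number of members of $\mathcal S^-$ currently playing $+1$. We will reach a $(-1)$-saturated profile with $e=o(n)$.

By Lemma 8, an $a$-saturated profile leads to a $(-a)$-saturated one with $|M|=2\alpha n+o(n)$. We may thus start from a $(+1)$-saturated profile with $M=2\alpha n+o(n)$, and alternate the following two phases. Lemma 1(i) guarantees that the required players exist.

- *Descent.* Lower aligned anti-coordinators, giving priority to $\mathcal S^-$, until $M\le4n^{0.9}$. Then apply the mirror image of Lemma 8, parts (ii) and (i), with $P$ the set of all coordinators playing $+1$.
- *Ascent.* Raise aligned anti-coordinators, giving priority to $\mathcal S^+$, until $M\ge-4n^{0.9}$. Then apply Lemma 8, parts (ii) and (i), with $P$ the set of all coordinators playing $-1$.

Each phase ends at a saturated profile with $|M|=2\alpha n+o(n)$. Its first part has $\alpha n+o(n)$ steps, at each of which only $o(n)$ players are non-aligned. Its second part moves only $o(n)$ anti-coordinators.

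A descent therefore replaces $e$ by at most $\max\{e-\alpha n,0\}+o(n)$.

An ascent increases $e$ by only $o(n)$, unless its first part raises a member of $\mathcal S^-$. In that case, all but $o(n)$ members of $\mathcal S^+$ play $+1$ at the end of the first part. At that moment $n/2+o(n)$ players play $+1$, while $|\mathcal S^+|\ge n/2-\alpha n-o(n)$. So the ascent ends with $e\le\alpha n+o(n)$.

After $\lceil1/\alpha\rceil$ rounds we have $e\le\alpha n+o(n)$, and one more descent gives $e=o(n)$.

*Step 3: exact steering.* Let $z$ be any profile at which all but $o(n)$ members of $\mathcal R\cup\mathcal S^-$ play $-1$. By monotonicity and (13),
$$F_i(z)\le F_i(x^*)-2p\delta n+o(n)<0\qquad\text{for every }i.$$
We can therefore lower the remaining coordinators, and raise all members of $\mathcal S^+\cup D_0$ who play $-1$. Then $M\le M(x^*)-2|\mathcal R^+|+o(n)\le-3n^{0.9}$. Apply both parts of Lemma 8 with $P=\mathcal R^+$.

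The resulting profile $z$ satisfies $z\ge x^*$, except on at most $C_2$ members of $\mathcal R^+$, and it equals $+1$ on $D_0$. For $i\in\mathcal R^+$, (13) gives $F_i(z)\ge F_i(x^*)+pn^{0.9}-2C_2>0$. So the exceptional players can be raised too.

Now $z\ge x^*$, and the two profiles differ only on $\mathcal S^-$. Every $j\in\mathcal S^-$ has $F_j(z)\ge F_j(x^*)\ge0$, so she is movable if she plays $+1$. Lowering these players one at a time preserves $z\ge x^*$ and ends at $x^*$. ∎

**Theorem 3.** *Let Assumption 1 hold with $0<\alpha<1/2$. Then whp $\mathcal N$ is globally BR-reachable, by paths of length $O(n)$. Moreover, whp:*

*(i) if $\beta>\lambda$, then $\mathcal N^*$ is globally BR-stable;*

*(ii) if $\beta<\lambda$, then every Nash equilibrium is BR-reachable from every profile, and no nonempty subset of $\mathcal N$ is BR-invariant.*

*Proof.* By Theorem 1, $\mathcal N\ne\emptyset$, so Propositions 2 and 3 give the first claim.

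If $\beta>\lambda$, then $\mathcal N^*\ne\emptyset$, and the target in Proposition 3 can be chosen strict. No BR-path leaves a strict equilibrium, which proves (i).

If $\beta<\lambda$, then $\mathcal N^*=\emptyset$. Hence every profile leads to a saturated one, and from there to every equilibrium. A saturated profile is not an equilibrium, by Lemma 1(i). This proves (ii). ∎

**Corollary 2.** *Let Assumption 1 hold with $\alpha\notin\{0,1/2\}$, and suppose that no $h_i$ is an integer. Then whp the network is such that, from every initial profile, the best response dynamics with uniformly random asynchronous updates is almost surely absorbed in a strict Nash equilibrium.*

*Proof.* Here $\lambda=0$, so Theorem 2 or Theorem 3(i) applies. A finite Markov chain in which every state leads to an absorbing state is absorbed almost surely. ∎

**Example 1.** Let $h=0$ and $p=3/4$. Whp, a globally BR-stable set of equilibria exists for $0<\alpha<1/6$, does not exist for $1/6<\alpha<1/2$, and exists again for $\alpha>1/2$. Increasing the share of coordinators can thus destroy stability. For $1/2<\alpha<5/6$, there are $e^{\Theta(\sqrt n)}$ equilibria other than $\pm\varepsilon$, yet each of them leads to $\pm\varepsilon$.

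## V. Concluding Remarks

On dense random directed networks, existence and reachability of pure equilibria require neither a cohesive nor an indecomposable coordinating set. Stability is governed by the majority type and by the sign of $\beta-\lambda$.

Several cases are not settled here:

- existence at $\alpha=1/2$ when $\lambda=0$;
- reachability and stability at $\alpha\in\{0,1/2\}$;
- the number of equilibria at $\beta=-\lambda$, and the number of strict equilibria and their stability at $\beta=\lambda$.

Our paths are short but carefully chosen, so they do not imply fast convergence of the random dynamics. Its convergence time, and the behavior of a coordinating minority on sparser networks, are natural next questions.

## Appendix A: Proof of Lemma 4

(i) Write $(Ax)_i=U+Y$ and $(Ay)_i=U-Y$, where $U$ and $Y$ are the sums of $A_{ij}x_j$ over the players $j\ne i$ on which $x$ and $y$ agree and disagree, respectively. These sums are independent. Each has at least $\delta_0n-1$ terms, whose signs add up to $O(1)$, so Lemma 2 applies to both. We have
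$$\mathbb 1\{u_i(x)\succ0\}=\tfrac12+\tfrac12\varepsilon_ix_i\operatorname{sgn}(U+Y)+\chi(U+Y),$$
where $\chi$ is bounded and vanishes outside $[-H,H]$. A similar formula holds for $y$, with $U-Y$. We compute the covariance of the two indicators.

All non-constant terms have mean $O(n^{-1/2})$. The product of the two $\chi$-terms vanishes unless $|U|,|Y|\le H$, so it has mean $O(1/n)$.

For a mixed term, fix an integer $|k|\le H$ and consider
$$\mathbb E\big[\operatorname{sgn}(U+Y)\mathbb 1\{U-Y=k\}\big]=\sum_\ell\operatorname{sgn}(2\ell+k)\,\mathbb P(Y=\ell)\,\mathbb P(U=\ell+k).$$
The substitution $\ell\mapsto-\ell-k$ reverses the sign and, by Lemma 2, changes each probability by $O(1/n)$. So the sum is $O(1/n)$. The other mixed term is symmetric.

It remains to estimate $\mathbb E\operatorname{sgn}(U+Y)\operatorname{sgn}(U-Y)=\mathbb E\operatorname{sgn}(|U|-|Y|)$. We replace $U,Y$ by independent Gaussians with the same means and variances. Values beyond $\sqrt n\log n$ are negligible, and there are two further sources of error.

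- At each of the $O(n\log^2n)$ remaining lattice points, the mass of $(U,Y)$ differs by $O(n^{-2})$ from the Gaussian mass of the unit square centered there.
- The integrand is constant on the interior of each square, except for the $O(\sqrt n\log n)$ squares centered on the diagonals. On these, its Lebesgue average and its central value are both zero, while the density oscillates by $O(n^{-3/2})$.

The replacement thus costs $O(n^{-0.9})$. The Gaussian expectation is even, with bounded second derivatives, in each standardized mean. These means are $O(n^{-1/2})$, so centering costs $O(1/n)$. For centered Gaussians, Sheppard's formula gives $\rho$ evaluated at the correlation of $U+Y$ and $U-Y$, which is $q+O(1/n)$.

The covariance is therefore $x_iy_i\rho(q)/4+O(n^{-0.9})$. Dividing by $\pi_i(x_i)\pi_i(y_i)=1/4+O(n^{-1/2})$ proves (i).

(ii) Fix $x\in\Omega$. We bound $|\Omega|^{-1}\sum_ye^{c_*T}\mathbb E\,w_I(x)w_I(y)$, splitting the sum according to $s=(n-|Q|)/2$, the distance from $y$ to $\{\pm x\}$.

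*Range $s<n^{0.4}$.* By (9) and $\omega>0$,
$$\mathbb E\,w_I(x)w_I(y)\le\prod_{i\in\mathcal V}\pi_i(y_i)^{-1}\le2^ne^{-c\sqrt n}.$$
There are $e^{o(\sqrt n)}$ such profiles $y$, so their contribution is $o(1)$.

*Range $n^{0.4}\le s\le\delta_0n$, where $\delta_0\le1/4$.* Write $\operatorname{sgn}(Q)\,y=x^D$ with $|D|=s$. For $i\notin D$, let $Y$ and $U$ be the sums of $A_{ij}x_j$ over $D$ and over its complement. Both have mean $O(1)$. The event $\varepsilon_ix_iY>|U|+H$ implies $u_i(x)>0>u_i(y)$. By Lemma 2, it has probability at least $c\sqrt{s/n}$, with $c$ independent of $\delta_0$. Thus
$$\mathbb E\,w_i(x)w_i(y)\le2e^{-c\sqrt{s/n}}.$$
Taking $c$ small, the right-hand side is at least $1$, which covers the players outside $I$. For $i\in D$ we use the bound $3$. The contribution of a given $s$ is then at most
$$2n\binom ns3^s\exp\big(c_*n^{0.4}-c\sqrt{sn}\big).$$
Fix $\delta_0$ so small that $s\log(3en/s)\le c\sqrt{sn}/2$ throughout the range. Since $\sqrt{sn}\ge n^{0.7}$, the total is $o(1)$.

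*Range $s>\delta_0n$.* Here $|\rho(q)|\le(1-c)|q|$, by strict convexity of $\arcsin$ on $[0,1]$. By (i),
$$\mathbb E\,w_I(x)w_I(y)\le e^{Cn^{0.1}+C|Q|/\sqrt n}\prod_{i\in I}\big(1+x_iy_i\rho(q)\big).$$
Fix the values of $Q$ and $\bar Q$. Let $z_i$ be independent signs with mean $\rho(q)$ on $I$ and mean $0$ elsewhere. The sum of $2^{-n}\prod_{i\in I}(1+x_iy_i\rho(q))$ over the corresponding profiles $y$ is at most
$$\mathbb P\Big(\sum_iz_i=Q,\ \sum_{i\notin I}z_i=\bar Q\Big)\le\min\big\{e^{-cQ^2/n},\,e^{-\bar Q^2/(2r)}\big\}\le e^{-2c_*(Q^2/n+\bar Q^2/r)},$$
by Hoeffding's inequality, for a suitable $c_*>0$. Half of the last exponent absorbs $c_*T$. The other half absorbs $C|Q|/\sqrt n$, up to a constant. Summing over the $O(n^2)$ values of $(Q,\bar Q)$ and using $|\Omega|\ge2^n/n$ proves (ii). ∎

## Appendix B: Proof of Lemma 5

We bound the expected number of counterexamples by Lemma 3. An unconstrained player has weight $2$, and all the upper bounds on weights below can be taken to be at least $1/2$. Exempting an unspecified set of at most $k$ players therefore costs a factor at most $4^k\sum_{j\le k}\binom nj$. The choices of $m$, $s$, and $t$ cost a polynomial factor.

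(i) Take $|D|=1$. By (5), player $i\notin D$ is firm at both $x$ and $x^D$ exactly when
$$\varepsilon_ix_iG>\varepsilon_i\xi+|Y|.\tag{14}$$
By (7), her weight is $1-\gamma\big(\lambda_i+2p(1+\varepsilon_i)+o(1)\big)$. Since $\alpha>0$, the product of the weights is at most $e^{-c\sqrt n}$. Choosing $D$ and $x_D$ and exempting $n^{0.4}$ players costs only $e^{o(\sqrt n)}$.

For (ii) and (iii), an anti-coordinator constrained by $u_i(x)\ge-t$ has weight
$$1+\mathbb P(|G+Y|\le t+\xi)\le1+Ct/\sqrt n.$$
Including the $2tn^{0.49}$ exemptions, the anti-coordinators of a $t$-calm profile contribute a factor at most $e^{Ct\sqrt n}$.

(ii) Take $D=\emptyset$. Since $x$ is central, a coordinator constrained by $x_i=a$ and $u_i(x)\ge0$ has weight at most $1-c$. The coordinators thus contribute $e^{-cn}$, and the anti-coordinators $e^{o(n)}$. Exempting $4\delta n$ coordinators costs $e^{C\delta\log(1/\delta)n}$. For small $\delta$, the product is exponentially small.

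(iii) Take $|D|=s$, and note that $m=(M(x)+M(y))/2=O(\sqrt n)$. Since $s\ge\sqrt{\log n}$, the Berry–Esseen theorem gives $\mathbb P(|Y|\ge c\sqrt s)\ge1/2$, whatever the signs $x_D$. By (14) and Lemma 2, a coordinator who is firm at both profiles has weight at most
$$1-\mathbb P(|G|\le|Y|)\le1-c\sqrt{s/n}.$$
The coordinators contribute $e^{-c\sqrt{sn}}$. The remaining factors are $(2n)^s$ for $D$ and $x_D$, $e^{Ct\sqrt n}$ for the anti-coordinators, and $e^{C\sqrt s\,n^{0.49}\log n}$ for the exempt coordinators. Each is $e^{o(\sqrt{sn})}$ in the stated range of $s$, so the expected number of counterexamples tends to zero. ∎
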